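\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathfrak{m}}
\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{The Loaded Volume-Correlation Detector and the Optimal Sample Size for Detection in Unknown Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target from a known $d_2$-dimensional subspace of $\mathbb R^n$ is to be detected in white Gaussian noise and in clutter from an unknown $d_1$-dimensional subspace. The guarantee of Shi, Zhang and Wang for their volume-correlation detector requires at least of order $n(1+\rho)/\rho^2$ samples at signal-to-noise ratio $\rho$. We show that, for fixed subspace dimensions and a fixed lower bound on the volume correlation, the necessary and sufficient number of samples has order
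$$(1+1/\rho)^2+(1+\rho)^{2/k}\,n^{1-1/k}/\rho^2,\qquad k=2\lfloor d_1/d_2\rfloor+1 .$$
This is sublinear in $n$, so detection is possible far below the phase transition of the sample eigenvectors. The rate is attained by an explicit detector that extrapolates diagonally loaded volume correlations. It needs no eigenvalue gaps and allows clutter of any power and any waveform. The volume correlation itself is also estimated from a sublinear number of samples, with a matching lower bound.
\end{abstract}

\section{Introduction}

Radar, sonar and communication receivers often have to find a target in low-rank clutter without target-free training data. This paper determines how many samples the task takes. We observe
\begin{equation}
\bm R=[\bm r_1,\dots,\bm r_m]=\bm Y+\bm W\in\mathbb R^{n\times m},\qquad \bm M:=\bm Y\bm Y^T/m,
\end{equation}
where $\bm W$ has independent $\mathcal N(0,1)$ entries and $\bm Y$ is deterministic. (Section V treats an unknown noise level.) The target subspace $\bm H_S$ is known and has dimension $d_2\ge1$. The clutter subspace $\bm H_C$ has dimension $d_1\ge1$. Their volume correlation $\tau$, the product of the sines of their principal angles, is at least a fixed $\tau_0\in(0,1)$. When $\bm H_C$ is known, the matched subspace detector \cite{SF} applies. Our problem is the following.

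\begin{Problem}
With $\bm H_C$ unknown, decide between
\begin{align*}
H_0&:\ \Span(\bm Y)\subset\bm H_C,\\
H_1&:\ \Span(\bm Y)\subset\bm H_S\oplus\bm H_C\ \text{ and }\ \bm M\succeq\rho\bm P_S,
\end{align*}
where $\bm P_S$ is the orthogonal projection onto $\bm H_S$ and $\rho>0$ is the signal-to-noise ratio (SNR).
\end{Problem}

In the \emph{Gaussian model}, the columns of $\bm Y$ are instead independent $\mathcal N(0,\bar{\bm M})$ vectors, independent of $\bm W$, and the conditions on $\bm M$ are imposed on $\bar{\bm M}$. The inequality in $H_1$ holds, in particular, when $\bar{\bm M}$ has $d_1+d_2$ eigenvalues that are at least $\rho$.

Shi, Zhang and Wang \cite{SZW,SZW2} approached Problem 1 through a quantitative version of it.

\begin{Problem}
Construct a statistic $V$ such that $V^2$ is close to $0$ under $H_1$ and within $\delta$ of $\tau^2$ under $H_0$.
\end{Problem}

Their $V$ is the volume correlation between $\bm H_S$ and the leading sample eigenvectors. Their main result \cite[Theorem 3]{SZW} gives $V^2=O(\delta^{d_2})$ under $H_1$ and $|V^2-\tau^2|=O(\delta)$ under $H_0$, provided that
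\begin{equation}\label{old}
m\gtrsim\frac1{\delta^2}\Big(\sum_{i\ne j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}+(n-r)\sum_{i}\frac{\lambda_i}{(\lambda_i-1)^2}\Big).
\end{equation}
Here $\lambda_1\ge\dots\ge\lambda_r=1+\rho$ are the eigenvalues of $\bar{\bm M}+\bm I$ above the noise level, and $r$ is taken as known. The derivation uses the asymptotic Gaussian law of the sample eigenvectors. The low-SNR regime, where these eigenvectors undergo a phase transition \cite{Paul}, is left there as future work.

Minimax subspace estimation \cite{VL} has no need of the internal gaps in (\ref{old}), but keeps the order $n(1+\rho)/\rho^2$. Bias-corrected inference on eigenvectors \cite{KLN,LCPC,BDWW} is more accurate, and \cite{BDWW} reaches almost down to the transition at $m=n/\rho^2$. At fixed SNR, all these methods use a number of samples at least proportional to $n$. The test in \cite{HYH} allows weak spikes, but its null hypothesis specifies the whole eigenspace, so there is no unknown clutter subspace. The closest sublinear result we know is that of Kong and Valiant \cite{KV}. They estimate the residual variance of a regression with unknown covariance from about $n^{1-1/\kappa}$ samples. Their $\kappa$ is the degree of a polynomial approximation. It grows with the required accuracy and with the condition number, hence with the clutter power.

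To state our results, put
\begin{equation}\label{rate}
q=\lfloor d_1/d_2\rfloor,\quad k=2q+1,\quad \omega=(1+1/\rho)^2,\quad
\mm_\kappa(x)=x+x^{1/\kappa}\,(n/\rho^2)^{1-1/\kappa}.
\end{equation}
We prove that the sample size needed for Problem 1 has order exactly $\mm_k(\omega)$, at every SNR. For Problem 2 we give a statistic that, with high probability, equals $0$ under $H_1$ and has accuracy $\delta$ under $H_0$, using order $\mm_k(\omega)+\mm_{2d_1}(\omega/\delta^2)$ samples. For one target direction and one clutter direction, for example, the factor $n$ in (\ref{old}) becomes $n^{2/3}$, and no method can lower this exponent.

Bold letters denote vectors, matrices and subspaces. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $d=d_1+d_2$. The positive constants $c,C$ depend only on $d_1,d_2,\tau_0$ and may change from line to line.

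Section II collects background. Section III explains the detector without noise, and Section IV gives the noisy detector and the main theorems. Sections V and VI discuss the results and conclude. The theorems are proved in the appendices.

\section{Preliminary Background}

\subsection{Volume Correlation}

The volume of a matrix is $\Vol(\bm X)=\det(\bm X^T\bm X)^{1/2}$. Two subspaces with basis matrices $\bm X_1,\bm X_2$ have volume correlation $\Vol([\bm X_1,\bm X_2])/(\Vol(\bm X_1)\Vol(\bm X_2))$ \cite{SZW}.

For the analysis, choose orthonormal coordinates in which the first $d_2$ axes span $\bm H_S$ and the first $d$ axes span $\bm H_S\oplus\bm H_C$. We regard $\bm M$ as a $d\times d$ matrix with diagonal blocks $\bm M_{11},\bm M_{22}$ of sizes $d_2,d_1$. The clutter subspace is a graph $\{(\bm A\bm v,\bm v):\bm v\in\mathbb R^{d_1}\}$, and the definition gives
\begin{equation}\label{tauA}
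\tau^{-2}=\det(\bm I+\bm A^T\bm A)\ge1+\|\bm A\|_F^2 .
\end{equation}

\subsection{Diagonal Loading}

For a load $w>0$ define
\begin{equation}
\bm G(w)=\bm M_{11}-\bm M_{12}(\bm M_{22}+w\bm I)^{-1}\bm M_{21}.
\end{equation}
Then $w\bm I+\bm G(w)$ is the Schur complement of the second block in $\bm M+w\bm I$, so
\begin{equation}\label{hdef}
h(w):=\det\big(\bm I+\bm G(w)/w\big)=\frac{\det(\bm M+w\bm I)}{w^{d_2}\det(\bm M_{22}+w\bm I)} .
\end{equation}
If the rows $\sqrt{mw}\,\bm I_m$ are appended to $\bm Y$ and $\bm H_S$ is padded with zeros, the volume correlation of the two becomes $h(w)^{-1/2}$. Thus $\bm G$ is a matrix form of a \emph{loaded volume correlation}.

\begin{Lemma}\label{LG}
Let $\ell_j$ be the positive eigenvalues of $\bm M_{22}$, of which there are at most $d_1$. There are $\bm\Sigma\succeq0$ and $\bm a_j\in\mathbb R^{d_2}$ such that
\begin{equation}\label{Gform}
\bm G(w)=\bm\Sigma+\sum_j\frac{\ell_jw}{\ell_j+w}\bm a_j\bm a_j^T .
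\end{equation}
In particular, $\bm G(w)$ is nondecreasing and $\bm G(w)/w$ is nonincreasing. Under $H_1$, $\bm\Sigma\succeq\rho\bm I$. Under $H_0$, $\bm\Sigma=0$ and $\sum_j\|\bm a_j\|^2\le\tau_0^{-2}$.
\end{Lemma}
\begin{IEEEproof}
Let $\bm v_j$ be the corresponding orthonormal eigenvectors. Put $\bm a_j=\bm M_{12}\bm v_j/\ell_j$ and $\bm\Sigma=\bm M_{11}-\sum_j\ell_j\bm a_j\bm a_j^T$. Since $\bm M\succeq0$, the block $\bm M_{12}$ vanishes on the kernel of $\bm M_{22}$. This gives (\ref{Gform}) and $\bm x^T\bm\Sigma\bm x=\min_{\bm v}(\bm x,\bm v)^T\bm M(\bm x,\bm v)$. The minimum is nonnegative, and under $H_1$ it is at least $\rho\|\bm x\|^2$. Under $H_0$, $\bm M_{12}=\bm A\bm M_{22}$ and $\bm M_{11}=\bm A\bm M_{22}\bm A^T$. Hence $\bm\Sigma=0$ and $\bm a_j=\bm A\bm v_j$, and (\ref{tauA}) applies.
\end{IEEEproof}

\section{The Loaded Volume-Correlation Detector without Random Noise}

\subsection{Main Idea}

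The hypotheses are separated by $\bm\Sigma=\bm G(0+)$. In noise, however, we will be able to measure $\bm G(w)$ only for $w\gtrsim\sqrt{n/m}$, which can be much larger than $\rho$. We must therefore extrapolate to zero load without knowing the poles $-\ell_j$.

Let $\mathcal P$ be the space of polynomials of degree at most $q$ with coefficients in $\mathbb R^{d_2}$. Its dimension $(q+1)d_2$ exceeds $d_1$, so it contains a polynomial that cancels all the poles. For distinct positive loads $w_1,\dots,w_k$, define a quadratic form on $\mathcal P$ by
\begin{equation}\label{Phi}
\Phi(\bm p)=\sum_{i=1}^k\pi_i\,\bm p(-w_i)^T\bm G(w_i)\bm p(-w_i),\qquad
\pi_i=\prod_{l\le k,\ l\ne i}\frac{w_l}{w_l-w_i}.
\end{equation}
The $\pi_i$ are the Lagrange weights for evaluation at zero. Annihilating polynomials are classical in moment problems and block Gauss quadrature \cite{GM}. What we need in addition is a stability bound that is uniform over the positions of the poles.

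\subsection{Theoretical Property in the Noiseless Situation}

\begin{Theorem}\label{T1}
Under $H_1$, $\Phi(\bm p)\ge\rho\|\bm p(0)\|^2$ for all $\bm p\in\mathcal P$. Under $H_0$, for every $\eta>0$ there is $\bm p\in\mathcal P$ with $\|\bm p(0)\|=1$ and $\Phi(\bm p)\le C\eta$ such that, for all $w\ge\eta$,
\begin{equation}\label{stab}
\|\bm p(-w)\|^2\le C(w/\eta)^{2q},\qquad \bm p(-w)^T\bm G(w)\bm p(-w)\le C\eta\,(w/\eta)^{2q}.
\end{equation}
\end{Theorem}

So the target is present exactly when the form $\Phi(\bm p)-\rho\|\bm p(0)\|^2$ is positive semidefinite. The bounds (\ref{stab}) control how absolute and relative errors in $\bm G$ affect this test. They do not involve the clutter power.

\section{The Loaded Volume-Correlation Detector in Noisy Environment}

\subsection{Main Idea}

Let $\bm Q_S$ and $\bm Q_\perp$ be orthonormal basis matrices of $\bm H_S$ and its orthogonal complement. Put $\bm X=\bm Q_S^T\bm R$ and $\bm Z=\bm Q_\perp^T\bm R$. A loaded Schur complement of the noisy data estimates $\bm G$ at a different load, which can itself be computed from the data. This is the principle of G-estimation \cite{Mestre}. Appendix B proves a finite-sample version with error of order $m^{-1/2}$, for every ratio $n/m$ and every clutter power. We insert these estimates in (\ref{Phi}) and add an error allowance.

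\subsection{The Detector}

Below, $K$ and $C_0$ are the constants of Lemma \ref{Lest}, which depend only on $d_1,d_2$. If a quantity is undefined, the output is arbitrary.

\medskip
\noindent\textbf{Detector 1.}
\smallskip\hrule\smallskip
\begin{itemize}
\item Initial Step: Fix a confidence parameter $L\in[1,n]$. Set $t=\sqrt{n/m}$ and $\varepsilon=C_0\sqrt{L/m}$. Set $\nu=n$ if $m\le n$, and $\nu=0$ otherwise. Choose $u\in[Kt+\rho,\,2(Kt+\rho)]$ such that $1/u$ is not an integer.

\item Step 1: For $i=1,\dots,2d_1+1$, put $s_i=m(iu-1)$ and compute
\begin{gather*}
\bm B_i=s_i\big(\bm Z^T\bm Z+(s_i-\nu)\bm I_m\big)^{-1},\qquad w_i=1+\frac{s_i}{\Tr\bm B_i},\\
\hat{\bm G}_i=\frac{\bm X\bm B_i\bm X^T}{\Tr\bm B_i}-\bm I,\qquad
\bm E_i=2\varepsilon\bm I+4\varepsilon(1+1/w_i)\hat{\bm G}_i .
\end{gather*}

\item Step 2: With $\pi_i$ as in (\ref{Phi}), form
$$\hat\Phi(\bm p)=\sum_{i=1}^k\bm p(-w_i)^T\big(\pi_i\hat{\bm G}_i+|\pi_i|\bm E_i\big)\bm p(-w_i).$$
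If $\hat\Phi(\bm p)\ge\rho\|\bm p(0)\|^2$ for all $\bm p\in\mathcal P$, declare $H_1$, output $\hat V=0$ and stop. Otherwise declare $H_0$.

\item Step 3 (for Problem 2 only): Among the functions
\begin{equation}\label{family}
\hat h(w)=\prod_{j=1}^{d_1}\frac{\alpha_j+\beta_jw}{1+\beta_jw},\qquad 1\le\alpha_j\le\tau_0^{-2},\quad 0\le\beta_j\le(\tau_0^2\rho)^{-1},
\end{equation}
take one that minimizes $\max_{i\le2d_1}|\hat h(w_i)-\det(\bm I+\hat{\bm G}_i/w_i)|$. Output $\hat V=\hat h(0)^{-1/2}$.
\end{itemize}
\hrule\medskip

Step 2 checks whether one matrix of size at most $d$ is positive semidefinite. Step 3 fits $2d_1$ parameters, whatever the values of $n$ and $m$.

\subsection{Property of the Detector}

\begin{Theorem}\label{T2}
If $m\ge C\,\mm_k(L\omega)$, then Detector 1 decides correctly with probability at least $1-e^{-L}$, for every $\bm Y$ that satisfies $H_0$ or $H_1$.
\end{Theorem}

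The next theorem gives both conclusions of \cite[Theorem 3]{SZW}, for the statistic $\hat V$.

\begin{Theorem}\label{T3}
Suppose also that, under $H_0$, the matrix $\bm M$ has $d_1$ eigenvalues that are at least $\rho$. Let $0<\delta\le1$ and
\begin{equation}\label{new}
m\ge C\big(\mm_k(L\omega)+\mm_{2d_1}(L\omega/\delta^2)\big).
\end{equation}
Then, with probability at least $1-e^{-L}$, we have $\hat V=0$ under $H_1$ and $|\hat V^2-\tau^2|\le\delta$ under $H_0$.
\end{Theorem}

Both theorems carry over to the Gaussian model by conditioning on $\bm Y$. Indeed, by (\ref{wish}) below, $\bm M\succeq\bar{\bm M}/2$ with probability at least $1-e^{-L}$ when $m\ge CL$. One runs the detector with $\rho/2$, and the failure probability is at most $2e^{-L}$. The converse holds even for well-conditioned Gaussian data.

\begin{Theorem}\label{T4}
Let $n\ge C$. Restrict the Gaussian model to instances in which the target and the clutter are independent and all nonzero eigenvalues of $\bar{\bm M}$ lie in $[\rho,C\rho]$.
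\begin{enumerate}
\item[(a)] If $1\le m\le c\,\mm_k(\omega)$, then the worst-case false-alarm and miss probabilities of any test sum to at least $0.9$.
\item[(b)] If $(1+\rho)/\sqrt n\le\delta\le c$ and $1\le m\le c\,\mm_{2d_1}(\omega/\delta^2)$, then any estimator of $\tau^2$ errs by more than $\delta$ with probability at least $0.45$ on some instance of $H_0$.
\end{enumerate}
\end{Theorem}

\begin{itemize}
\item Remark 1. At a fixed small error probability, Theorems \ref{T2} and \ref{T4}(a) show that the minimax sample size has order $\mm_k(\omega)$, with no logarithmic gap. Since
$$\mm_k(\omega)\le 8+4\,n^{-1/k}\cdot n(1+\rho)/\rho^2,$$
the gain over (\ref{old}) is at least of order $n^{1/k}$ at every SNR, until the sample size becomes constant. Condition (\ref{new}) is likewise optimal in the range of $\delta$ covered by (b).

\item Remark 2. The dependence on $n$ is a staircase in $d_1/d_2$. There is none when $d_1<d_2$. It is $n^{2/3}$ when $d_2\le d_1<2d_2$, $n^{4/5}$ when $2d_2\le d_1<3d_2$, and so on.

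\item Remark 3. The detector takes the design SNR $\rho$ as input, but is not told the rank of $\bm M$. In Theorem \ref{T2}, $d_1$ may be any upper bound on the clutter dimension with $d\le n$, because adding to $\bm H_C$ directions orthogonal to both subspaces does not change $\tau$.
\end{itemize}

\section{Further Discussion \& Future Work}

\subsection{Unknown Noise Level}

Let the noise variance $\sigma^2$ be unknown, with $\rho$ measured relative to it, and let $n>d$. Take a second batch of $m$ samples. From its matrix $\bm Z$, keep $d_1+1$ rows if $m>n$ and $d_1+1$ columns otherwise. After a possible transposition this is a $(d_1+1)\times p$ matrix, with $p$ of order $\max(m,n)$, whose signal part has rank at most $d_1$. Let $p\hat\sigma^2$ be its smallest squared singular value.

A left null vector of the signal part bounds $\hat\sigma^2$ from above, and restriction to the right kernel bounds it from below. By (\ref{wish}), $\hat\sigma^2/\sigma^2=1+O(\sqrt{L/\max(m,n)})$ with probability at least $1-e^{-L}$. The proofs use the noise level only through (\ref{ev1}), (\ref{ev2}) and (\ref{ev3}), and these remain true for $\bm R/\hat\sigma$ with larger constants. Theorems \ref{T2} and \ref{T3} therefore hold for the detector applied to $\bm R/\hat\sigma$ with parameter $\rho/2$, with failure probability at most $2e^{-L}$.

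\subsection{The Phase Transition and Future Work}

Let $n/m$ tend to a constant in $(0,1)$. The leading sample eigenvectors are asymptotically orthogonal to a signal direction whose SNR is below $\sqrt{n/m}$ \cite{Paul}. By Theorems \ref{T2} and \ref{T4}, the smallest detectable SNR in this regime has order $n^{-1/(2k)}$, which tends to zero. The obstacle identified in \cite{SZW} is thus a limit of subspace estimation, and detection can pass it.

We have not optimized the constants, and we make no claim about performance at moderate $n$. The sharp dependence on $\tau_0$, the case of growing $d_1,d_2$, and colored noise are not treated here.

\section{Conclusion}

Extrapolating loaded volume correlations detects a subspace target in unknown clutter from too few samples to estimate the clutter subspace. The resulting sample size is optimal up to constants at every SNR, and its exponent in $n$ depends only on $\lfloor d_1/d_2\rfloor$.

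\appendices

\section{Proof of Theorem \ref{T1}}

\begin{Lemma}\label{Lid}
For every $\bm p\in\mathcal P$,
$$\Phi(\bm p)=\bm p(0)^T\bm\Sigma\bm p(0)+\sum_j\ell_j\big(\bm a_j^T\bm p(\ell_j)\big)^2\prod_{i=1}^k\frac{w_i}{w_i+\ell_j}.$$
\end{Lemma}
\begin{IEEEproof}
Every polynomial $\phi$ of degree at most $2q=k-1$ satisfies $\sum_i\pi_i\phi(w_i)=\phi(0)$. This handles the term $\bm\Sigma$ in (\ref{Gform}). Fix $\ell>0$. The polynomial $w(\phi(w)-\phi(-\ell))/(w+\ell)$ has degree at most $2q$ and vanishes at zero. Hence
$$\sum_i\pi_i\frac{w_i\phi(w_i)}{w_i+\ell}=\phi(-\ell)\Big(1-\ell\sum_i\frac{\pi_i}{w_i+\ell}\Big)=\phi(-\ell)\prod_i\frac{w_i}{w_i+\ell}.$$
The last step uses that $\big(1-\prod_i\frac{w_i-w}{w_i+\ell}\big)/(w+\ell)$ is the polynomial interpolating $1/(w+\ell)$ at the $w_i$. Now take $\phi(w)=(\bm a_j^T\bm p(-w))^2$ and $\ell=\ell_j$.
\end{IEEEproof}

The claim under $H_1$ follows from Lemmas \ref{LG} and \ref{Lid}.

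Assume $H_0$. Since $\dim\mathcal P>d_1$, there is a nonzero $\bm p^\circ(x)=\sum_{i=0}^q\bm b_ix^i$ with $\bm a_j^T\bm p^\circ(\ell_j)=0$ for all $j$. Let $i_*$ maximize $\eta^i\|\bm b_i\|$, and scale so that $\|\bm b_{i_*}\|=1$. Then $\|\bm b_i\|\le\eta^{i_*-i}$ for all $i$. Define
$$\bm p(x)=\sum_{i\ge i_*}\bm b_ix^{i-i_*}.$$
We have $\|\bm p(0)\|=1$, and the coefficient of $x^l$ has norm at most $\eta^{-l}$. This proves the first bound in (\ref{stab}).

Fix $j$, drop the index, and put $f(x)=\bm a^T\bm p(x)$. By Lemmas \ref{LG} and \ref{Lid}, it remains to show that
\begin{equation}\label{two}
\ell f(\ell)^2\le C\|\bm a\|^2\eta,\qquad \min(\ell,w)f(-w)^2\le C\|\bm a\|^2\eta\,(w/\eta)^{2q}\quad(w\ge\eta).
\end{equation}
If $q=0$, then $f=0$. If $\ell\le\eta$, both inequalities follow from the coefficient bounds. So let $q\ge1$ and $\ell>\eta$. From $\bm a^T\bm p^\circ(\ell)=0$ we get
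$$|f(\ell)|=\Big|\sum_{i<i_*}\bm a^T\bm b_i\,\ell^{i-i_*}\Big|\le q\|\bm a\|\,\eta/\ell,$$
which gives the first inequality. The coefficient $f_q$ of $x^q$ satisfies
$$|f_q|\ell^q\le|f(\ell)|+q\|\bm a\|(\ell/\eta)^{q-1}\le2q\|\bm a\|(\ell/\eta)^{q-1}.$$
Therefore
$$|f(-w)|\le q\|\bm a\|(w/\eta)^{q-1}+|f_q|w^q\le3q\|\bm a\|(w/\eta)^q\frac{\eta}{\min(\ell,w)}.$$
Since $\min(\ell,w)\ge\eta$, the second inequality in (\ref{two}) follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}

We use two standard estimates \cite[Theorems 4.6.1 and 6.2.1]{Ver}. Let $\bm\Gamma\in\mathbb R^{p\times r}$ and $\bm g$ have independent standard Gaussian entries, and let $\bm B$ be a fixed symmetric matrix. Each of the following holds with probability at least $1-2e^{-x}$:
\begin{align}
\|\bm\Gamma^T\bm\Gamma-p\bm I\|&\le C\big(\sqrt{p(r+x)}+r+x\big),\label{wish}\\
|\bm g^T\bm B\bm g-\Tr\bm B|&\le C\big(\|\bm B\|_F\sqrt x+\|\bm B\|x\big).\label{hw}
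\end{align}
They are applied a bounded number of times with $x=L+C$, so the total failure probability is at most $e^{-L}$.

\begin{Lemma}\label{Lest}
There are $K,C_0,C$, depending only on $d_1,d_2$, with the following property. If $m\ge CL$, then under either hypothesis, with probability at least $1-e^{-L}$, every $i\le2d_1+1$ satisfies $|w_i-iu|\le u/4$ and
\begin{equation}\label{est}
\pm\big(\hat{\bm G}_i-\bm G(w_i)\big)\preceq\bm E_i\preceq3\varepsilon\bm I+6\varepsilon(1+1/w_i)\bm G(w_i).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Fix $i$, drop it from the notation, and put $v=iu\ge Kt$, so that $s=m(v-1)\neq0$. Once $K$ is large, the constants $C$ in this proof do not depend on $K$ or $C_0$.

In the coordinates of Section II, split the rows of $\bm R$ into $\bm X$, the next $d_1$ rows $\bm X'$, and the remaining rows $\bm N$. Let $\bm R_0$ be the first $d$ rows. Then $\bm N$ is pure noise, independent of $\bm R_0$, and $\bm Z^T\bm Z=\bm N^T\bm N+\bm X'^T\bm X'$. Define
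$$\bm B^0=s\big(\bm N^T\bm N+(s-\nu)\bm I\big)^{-1}.$$
Step 1 shows that $\bm B$ and $\bm B^0$ exist. Since $\bm B^{-1}-(\bm B^0)^{-1}=\bm X'^T\bm X'/s$, their difference has rank at most $d_1$, so
\begin{equation}\label{rank}
|\Tr\bm B-\Tr\bm B^0|\le d_1(\|\bm B\|+\|\bm B^0\|).
\end{equation}
Write $\Tr\bm B=m(1+\theta)$. If $|\theta|\le1/2$, then $|w-v|\le2|v-1||\theta|$.

\emph{Step 1: the load.} We claim that
\begin{equation}\label{claims}
\begin{gathered}
\|\bm B^0-\bm I\|_F\le C\sqrt m,\qquad\|\bm B^0-\bm I\|\le C\sqrt{m/L},\qquad|\Tr\bm B-\Tr\bm B^0|\le C\sqrt m,\\
|\theta|+|w-v|/v\le C(1/K+1/m).
\end{gathered}
\end{equation}
Suppose first that $m\le n$. By (\ref{wish}),
\begin{equation}\label{ev1}
\|\bm N^T\bm N-n\bm I\|\le C\sqrt{nm}.
\end{equation}
Here $v\ge K$ and $s\ge K\sqrt{nm}/2$. Hence $\|\bm B^0-\bm I\|\le C/K$ and $0\prec\bm B\preceq\bm B^0$. Together with (\ref{rank}), this gives (\ref{claims}).

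Now suppose that $m>n$, so that $t<1$ and $\nu=0$. By (\ref{wish}) and $L\le n$,
\begin{equation}\label{ev2}
\|\bm N\bm N^T-m\bm I\|\le C\sqrt{nm},\qquad\bm Z\bm Z^T\succeq(m-C\sqrt{nm})\bm I .
\end{equation}
For the second bound, let $\bm\Pi$ project onto an $(m-d_1)$-dimensional subspace of the kernel of $\bm Q_\perp^T\bm Y$. Then $\bm Z\bm Z^T\succeq\bm Z\bm\Pi\bm Z^T$, and the latter is a Wishart matrix with $m-d_1$ degrees of freedom.

Every eigenvalue $\lambda$ of $\bm N\bm N^T$ or $\bm Z\bm Z^T$ thus satisfies $\lambda+s\ge mv/2$. The eigenvalues of $\bm B$ and $\bm B^0$ are $1$ or $s/(\lambda+s)$, so both norms are at most $2+2/v$. Moreover, $\bm I-\bm B^0$ has at most $n$ nonzero eigenvalues, each of the form $\lambda/(\lambda+s)\le C/v$. Since $1/v\le\sqrt{m/n}$, the first line of (\ref{claims}) follows. We also obtain
$$|\theta|\le C\Big(\frac{t^2}{v}+\frac1m\Big),\qquad
\frac{|w-v|}{v}\le C\Big(1+\frac1v\Big)\Big(\frac{t^2}{v}+\frac1m\Big).$$
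As $1/m\le t^2\le t\le v/K$, the second line follows too.

\emph{Step 2: the quadratic form.} Put $\bm D=(\bm M+\bm I)^{-1/2}$ and $\bm U=\bm D\bm R_0/\sqrt m$, and write $\bm R_0=\bm Y_0+\bm W_0$ for its signal and noise parts. Then
$$\bm U\bm U^T-\bm I=\bm D\big(\bm Y_0\bm W_0^T+\bm W_0\bm Y_0^T+\bm W_0\bm W_0^T-m\bm I\big)\bm D/m .$$
Since $\|\bm D\bm Y_0\|\le\sqrt m$, the entries of $\bm D\bm Y_0\bm W_0^T/m$ are centered Gaussians of variance at most $1/m$. With $\|\bm D\|\le1$ and (\ref{wish}), we get
\begin{equation}\label{ev3}
\|\bm U\bm U^T-\bm I\|\le C\sqrt{L/m}.
\end{equation}

Let $\bm B'=\bm B^0-(\Tr\bm B^0/m)\bm I$. On the event in Step 1 that concerns the spectrum of $\bm N$, we have $\|\bm B'\|_F\le C\sqrt m$ and $\|\bm B'\|\le C\sqrt{m/L}$. Condition on this spectrum and on $\bm R_0$. The law of $\bm B'$ is invariant under orthogonal conjugation. So for a fixed unit vector $\bm x$, the variable $\bm x^T\bm B'\bm x$ has the law of $\bm g^T\bm B'\bm g/\|\bm g\|^2$. By (\ref{hw}), applied to the numerator and the denominator, its modulus is at most $C\sqrt{L/m}$.

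Apply this to an orthonormal basis of the row space of $\bm U$ and to the normalized sums of pairs of its elements. Polarization gives $\|\bm U\bm B'\bm U^T\|\le C\sqrt{L/m}$. By (\ref{claims}) and (\ref{ev3}), the matrix
$$\frac{\bm D\bm R_0\bm B^0\bm R_0^T\bm D}{\Tr\bm B}=\frac{\Tr\bm B^0}{\Tr\bm B}\bm U\bm U^T+\frac{m}{\Tr\bm B}\bm U\bm B'\bm U^T$$
is within $\varepsilon=C_0\sqrt{L/m}$ of $\bm I$ in norm, for a suitable $C_0$. Fix this $C_0$. Then take $K$ and $m/L$ so large that $|w-v|\le u/4$ and $\varepsilon':=2\varepsilon(1+1/w)\le1/2$. This is possible because $\varepsilon\le C_0t$.

\emph{Step 3: the Schur complement.} Let $\bm T=(s\bm I+\bm R_0\bm B^0\bm R_0^T)/\Tr\bm B$. Since $s/\Tr\bm B=w-1$, Step 2 gives
$$(1-\varepsilon)(\bm M+w_-\bm I)\preceq\bm T\preceq(1+\varepsilon)(\bm M+w_+\bm I),\qquad w_\pm=\frac{w\pm\varepsilon}{1\pm\varepsilon}>0 .$$
By the Woodbury identity,
$$\bm B=\bm B^0-\bm B^0\bm X'^T(s\bm I+\bm X'\bm B^0\bm X'^T)^{-1}\bm X'\bm B^0 .$$
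Hence the Schur complement of the second block in $\bm T$ is $(s\bm I+\bm X\bm B\bm X^T)/\Tr\bm B=w\bm I+\hat{\bm G}$. Schur complements preserve the order of positive definite matrices, so
$$(1-\varepsilon)\bm G(w_-)-\varepsilon\bm I\preceq\hat{\bm G}\preceq(1+\varepsilon)\bm G(w_+)+\varepsilon\bm I .$$
We have $w_+\le w+\varepsilon$ and $w_-\ge w-\varepsilon$. The two monotonicity properties in Lemma \ref{LG} give $\bm G(w_+)\preceq(1+\varepsilon/w)\bm G(w)$ and $\bm G(w_-)\succeq(1-\varepsilon/w)\bm G(w)$. Therefore
$$\pm(\hat{\bm G}-\bm G(w))\preceq\varepsilon\bm I+\varepsilon'\bm G(w).$$
As $\varepsilon'\le1/2$, this implies $\bm G(w)\preceq2(\hat{\bm G}+\varepsilon\bm I)$ and $\hat{\bm G}\preceq\varepsilon\bm I+\frac32\bm G(w)$. Since $\bm E=2\varepsilon\bm I+2\varepsilon'\hat{\bm G}$, these bounds yield (\ref{est}).
\end{IEEEproof}

We now prove the theorem. By (\ref{rate}), for every $A\ge1$,
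\begin{equation}\label{conv}
m\ge A\,\mm_\kappa(x)\quad\Longrightarrow\quad\sqrt{x/m}\,(1+t/\rho)^{\kappa-1}\le2^{\kappa-1}A^{-1/2}.
\end{equation}
Since $\mm_k(L\omega)\ge L$, Lemma \ref{Lest} applies, and we work on its event. The loads lie in $[3u/4,Cu]$ and are at least $u/2$ apart, so $|\pi_i|\le C$. By (\ref{est}),
$$\Phi(\bm p)\le\hat\Phi(\bm p)\le\Phi(\bm p)+C\sum_{i\le k}\bm p(-w_i)^T\bm E_i\,\bm p(-w_i).$$
Under $H_1$, the left inequality and Theorem \ref{T1} show that the detector declares $H_1$.

Under $H_0$, take $\bm p$ from Theorem \ref{T1} with $\eta=c\rho$, where $c\le3/4$ is so small that $\Phi(\bm p)\le\rho/2$. Then $w_i\ge\eta$, and (\ref{stab}) and (\ref{est}) give
$$\hat\Phi(\bm p)\le\frac\rho2+C\varepsilon(1+\rho)(u/\rho)^{2q}\le\frac\rho2+C\rho\sqrt{L\omega/m}\,(1+t/\rho)^{k-1}.$$
By (\ref{conv}), this is less than $\rho=\rho\|\bm p(0)\|^2$ when the constant in the theorem is large. So the detector declares $H_0$. \hfill$\blacksquare$

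\section{Proof of Theorem \ref{T3}}

On the event of Lemma \ref{Lest} the decision is correct, by Appendix B. This settles $H_1$.

Assume $H_0$. The nonzero eigenvalues $\mu_j\ge\rho$ of $\bm M$ are those of $\bm M_{22}^{1/2}(\bm I+\bm A^T\bm A)\bm M_{22}^{1/2}$. With both lists in decreasing order, (\ref{tauA}) gives $\ell_j\le\mu_j\le\tau_0^{-2}\ell_j$ and $\prod_j\mu_j/\ell_j=\tau^{-2}$. By (\ref{hdef}),
$$h(w)=\prod_{j=1}^{d_1}\frac{\mu_j+w}{\ell_j+w}.$$
Thus $h$ belongs to the family (\ref{family}), with parameters $\mu_j/\ell_j$ and $1/\ell_j$, and $h(0)=\tau^{-2}$.

Lemma \ref{LG} gives $\|\bm G(w_i)\|\le C\min(\ell_1,u)$. By (\ref{est}),
$$\frac{\|\hat{\bm G}_i-\bm G(w_i)\|}{w_i}\le C\zeta,\qquad\zeta:=\frac{\varepsilon(1+\min(\ell_1,u))}{u}\le C .$$
The determinant is Lipschitz on bounded sets, so $h$ fits the data of Step 3 within $C\zeta$. The minimizer $\hat h$ does at least as well, and therefore $|\hat h(w_i)-h(w_i)|\le C\zeta$ for $i\le2d_1$.

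With $\beta_j$ the parameters of $\hat h$, consider the polynomial
$$P(w)=\big(\hat h(w)-h(w)\big)\prod_{j=1}^{d_1}(1+\beta_jw)(1+w/\ell_j).$$
Its terms of degree $2d_1$ cancel. At each $w_i$, every linear factor is at most $Cu/\rho$. Also,
$$\zeta(1+u/\ell_1)\le2\varepsilon\big(1+1/\min(\ell_1,u)\big)\le C\varepsilon\sqrt\omega .$$
Hence $|P(w_i)|\le C\varepsilon\sqrt\omega\,(u/\rho)^{2d_1-1}$. Lagrange interpolation at $w_1,\dots,w_{2d_1}$ is exact for $P$ and has bounded weights at zero. Since $\hat h(0),h(0)\ge1$,
$$|\hat V^2-\tau^2|\le|\hat h(0)-h(0)|=|P(0)|\le C\sqrt{L\omega/m}\,(1+t/\rho)^{2d_1-1}.$$
By (\ref{conv}) with $x=L\omega/\delta^2$, this is at most $\delta$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T4}}

We place the difference between the hypotheses at the end of a chain of random clutter directions, and bound the information that travels along the chain. The tool is information percolation, due to Abbe and Boix-Adser\`a \cite{AB} and to Polyanskiy and Wu \cite{PW}.

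\begin{Lemma}[{\cite[Theorem 3.6 and Proposition 3.2]{AB}}]\label{Lperc}
Put independent uniform signs $\chi_y$ on the vertices of a finite graph. For each edge $yz$, observe $O_{yz}=\mu_{yz}\chi_y\chi_z$ plus independent $\mathcal N(0,1)$ noise. Then, for any two vertices $y,z$, the quantity $\E\big(\E[\chi_y\chi_z\mid O]\big)^2$ is at most the probability that $y$ and $z$ are connected when each edge $e$ is kept independently with probability $\min(1,2\mu_e^2)$.
\end{Lemma}

The cited theorem uses the edge probability $\E\tanh^2(\mu_eO_e)$, which is at most $\min(1,\mu_e^2(1+\mu_e^2))\le\min(1,2\mu_e^2)$. By the symmetry of flipping all signs, one sign may be fixed to $+1$.

Put $\xi=m\rho^2/n$ and $n_0=\lfloor(n-d)/(d_1+1)\rfloor\ge cn$. Consider a rooted tree with at most $2d_1+2$ nodes. The nodes carry independent vectors $\bm x_v$:
\begin{itemize}
\item at the root, the scalar $1$;
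\item at odd depth, a $\mathcal N(0,\bm I_m)$ vector;
\item at positive even depth, a uniform element of $\{\pm n_0^{-1/2}\}^{n_0}$.
\end{itemize}
For each tree edge $vv'$ we observe the block $b_{vv'}\bm x_v\bm x_{v'}^T$ in independent standard Gaussian noise, where $b_{vv'}^2\le C\rho$.

\begin{Lemma}\label{Ltree}
Suppose that a distinguished edge ends in a leaf of depth $\kappa\ge2$ and has squared amplitude at most $C\gamma\rho$, where $\gamma\le1$. Let $\mathbb P$ be the law of the observations, and $\mathbb P'$ their law when this amplitude is replaced by zero. If $\xi\le c$, then
$$\KL(\mathbb P\,\|\,\mathbb P')\le C\gamma^2\big(\xi+m\xi^{\kappa-1}/\omega\big).$$
\end{Lemma}
\begin{IEEEproof}
Let $\bm S$ be the signal in the distinguished block, and let $O$ denote all observations. The other blocks have the same law under $\mathbb P$ and $\mathbb P'$. Given them, the distinguished block is standard Gaussian under $\mathbb P'$. Under $\mathbb P$ it has a density $f$ with respect to that law, and $\nabla\log f=\E[\bm S\mid O]$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\int f\log f\le\frac12\int f\|\nabla\log f\|^2$ for such a density. Hence
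$$\KL(\mathbb P\,\|\,\mathbb P')\le\tfrac12\sum_{y,z}\E\big(\E[S_{yz}\mid O]\big)^2,$$
where $y$ runs over the coordinates of the leaf and $z$ over those of its parent.

Form the graph whose vertices are all coordinates of all the $\bm x_v$ and whose edges are the observed entries. Revealing the absolute values of the coordinates can only increase the right side, by Jensen's inequality. We are then in the setting of Lemma \ref{Lperc}, with $S_{yz}=\mu_{yz}\chi_y\chi_z$. A union bound over self-avoiding paths gives
\begin{equation}\label{paths}
\KL(\mathbb P\,\|\,\mathbb P')\le\sum_{y,z}\ \sum_{\text{paths }y\to z}\E\Big[\mu_{yz}^2\prod_{e\in\text{path}}\min(1,2\mu_e^2)\Big].
\end{equation}

Each edge has exactly one Gaussian endpoint, with value $g$ say. An edge at the root contributes a factor of at most $C\min(1,\rho)(1+g^2)$. Every other factor, including $\mu_{yz}^2$, is at most $C\rho g^2/n$. Two of the latter carry an additional $\gamma$, namely $\mu_{yz}^2$ and the factor of the first edge of the path. Each Gaussian coordinate occurs in at most two factors, so taking expectations costs at most $\E(1+g^2)^2=6$ per coordinate.

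The graph is bipartite, so a path has odd length $2j+1$. There are at most $C^{j+1}$ choices for the sequence of tree nodes that it visits.

A path that avoids the root has $j+1$ vertices at odd depth and $j+1$ at positive even depth. Summed also over their endpoints, such paths contribute at most
$$C^{j+1}(mn)^{j+1}\gamma^2(\rho/n)^{2j+2}=\gamma^2(C\xi)^{j+1}.$$

A path through the root has length at least $\kappa+(\kappa-1)$, so $j\ge\kappa-1$. It has $j+1$ vertices at odd depth, $j$ at positive even depth, and two edges at the root. Since $\min(1,\rho)^2\le4/\omega$, such paths contribute at most
$$C^{j+1}m^{j+1}n^j\gamma^2\min(1,\rho)^2(\rho/n)^{2j}\le C\gamma^2(m/\omega)(C\xi)^j .$$
Summing the two geometric series in (\ref{paths}) proves the lemma.
\end{IEEEproof}

In the orthogonal complement of $\bm H_S$, reserve $d_1+1$ disjoint blocks of $n_0$ coordinates, and $d_1$ further single coordinates.

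\emph{Part (a): construction.} Let $\bm u_0$ be a column of $\bm Q_S$. Let $\bm u_1,\dots,\bm u_q$ be independent normalized uniform sign vectors supported on different blocks, so that $\bm u_0,\dots,\bm u_q$ are orthonormal. With independent $\bm g_i\sim\mathcal N(0,\bm I_m)$, a constant $\Lambda>1$ and $\iota\in\{0,1\}$, define the chain
\begin{equation}\label{chain}
b\Big[\sum_{i=1}^q(\bm u_{i-1}+\Lambda\bm u_i)\bm g_{i-1}^T+\iota\,\bm u_q\bm g_q^T\Big].
\end{equation}
Let $\bm Y$ be the sum of $d_2$ independent chains on disjoint blocks, one for each column of $\bm Q_S$, plus independent $\mathcal N(0,\rho)$ entries in the rows of $d_1-qd_2$ single coordinates.

Given the sign vectors, this is an instance of the Gaussian model. The vectors multiplying the $\bm g_i$ in (\ref{chain}) are linearly independent and have a fixed Gram matrix. So $\bar{\bm M}$ has rank $d_1+\iota d_2$, and for a suitable $b^2=C\rho$ its nonzero eigenvalues lie between $\rho$ and a constant multiple of $\rho$.

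To check the geometry, split $\bar{\bm M}$ into blocks along $\bm H_S$ and the $d_1$ other directions used. We have $\bar{\bm M}_{11}\preceq b^2\bm I$, and $\bar{\bm M}_{22}\succeq b^2(\Lambda-1)^2\bm I$ on the chain directions. The matrix $\bm A=\bar{\bm M}_{12}\bar{\bm M}_{22}^{-1}$ vanishes on the single coordinates and satisfies $\bm A\bar{\bm M}_{22}\bm A^T\preceq\bar{\bm M}_{11}$. Hence $\|\bm A\|\le1/(\Lambda-1)$.

Let $\bm H_C$ be the graph of $\bm A$. By (\ref{tauA}), $\tau\ge\tau_0$ when $\Lambda$ is large. Now $\bar{\bm M}$ is the sum of a covariance with range $\bm H_C$ and of the Schur complement $\bar{\bm M}_{11}-\bm A\bar{\bm M}_{22}\bm A^T$, which is supported on $\bm H_S$ and has rank $\iota d_2$. We have thus defined a prior on admissible instances of $H_\iota$. Let $\mathbb P_\iota$ be the resulting law of $\bm R$.

\emph{Part (a): divergence.} Let $q\ge1$. The row of $\bm R$ along $\bm u_0$ is $b\bm g_0^T$ plus noise. The block of $\bm u_i$ is $b\bm u_i(\Lambda\bm g_{i-1}+\bm g_i)^T$ plus noise, with $\iota\bm g_q$ in place of $\bm g_q$ when $i=q$. This block can be produced by observing $\sqrt2b\Lambda\bm u_i\bm g_{i-1}^T$ and $\sqrt2b\bm u_i\bm g_i^T$ in separate standard noises, adding the results, and dividing by $\sqrt2$.

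The data of each chain are therefore a function of the tree model on the path
$$\text{root},\ \bm g_0,\ \bm u_1,\ \bm g_1,\ \dots,\ \bm u_q,\ \bm g_q .$$
The two hypotheses differ only in the last edge, whose leaf has depth $k$. Data processing, independence of the chains and Lemma \ref{Ltree} give, for small $\xi$,
\begin{equation}\label{KLa}
\KL(\mathbb P_1\|\mathbb P_0)\le C\big(\xi+m\xi^{k-1}/\omega\big).
\end{equation}

Assume $1\le m\le c\,\mm_k(\omega)$ with $c<1/8$ and $n\ge4$, and put $m_*=\omega^{1/k}(n/\rho^2)^{1-1/k}$.
\begin{itemize}
\item If $\rho\le1$, then $\omega\le m_*\le n/\rho^2$. So $m\le2cm_*$ and $\xi\le2c$.
\item If $\rho>1$, then $c\omega\le4c\le m/2$. So again $m\le2cm_*$.
\end{itemize}
In both cases $m\xi^{k-1}/\omega=(m/m_*)^k\le(2c)^k$. In the second case this also gives $\xi^{k-1}\le4(2c)^k$. Thus (\ref{KLa}) applies and is at most $1/50$ when $c$ is small.

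If $q=0$, then $1\le m\le2c\omega$ forces $\rho\le1$ and $m\rho^2\le8c$. Directly,
$$\KL(\mathbb P_1\|\mathbb P_0)=\frac{d_2m}2\big(b^2-\log(1+b^2)\big)\le Cm\rho^2\le1/50$$
for small $c$. In all cases Pinsker's inequality bounds the total variation distance by $0.1$, which proves (a).

\emph{Part (b).} Use a single chain (\ref{chain}), with $\iota=0$ and with $d_1$ in place of $q$, and no single coordinates. Replace $\bm u_{d_1}$ by $\bm u_{d_1}+\sqrt\gamma\,\bm u'$, where $\gamma\in[0,1]$ and $\bm u'$ is an independent normalized sign vector on the remaining block.

Here $\tau$ is the distance from $\bm u_0$ to $\bm H_C$. Let $\tilde{\bm u}=(\bm u_{d_1}+\sqrt\gamma\,\bm u')/\sqrt{1+\gamma}$. Inside the span of $\bm u_0,\dots,\bm u_{d_1-1},\tilde{\bm u}$, the subspace $\bm H_C$ is the hyperplane with normal vector
$$\sum_{i<d_1}(-\Lambda)^{-i}\bm u_i+(-\Lambda)^{-d_1}(1+\gamma)^{-1/2}\tilde{\bm u}.$$
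Consequently
$$\tau^{-2}=\sum_{i=0}^{d_1-1}\Lambda^{-2i}+\frac{\Lambda^{-2d_1}}{1+\gamma}.$$
For large $\Lambda$ and suitable $b^2=C\rho$, all these instances of $H_0$ are admissible. The values of $\tau^2$ at $\gamma=0$ and at $\gamma=C\delta\le1$ differ by more than $2\delta$.

In the tree model, $\bm u'$ is an extra leaf of depth $2d_1$ attached to $\bm g_{d_1-1}$. By Lemma \ref{Ltree}, for small $\xi$ the divergence between the two laws of $\bm R$ is at most
$$C\delta^2\big(\xi+m\xi^{2d_1-1}/\omega\big).$$
The condition $\delta\ge(1+\rho)/\sqrt n$ means that $\omega/\delta^2\le n/\rho^2$. As in the case $\rho\le1$ above, the bound $m\le c\,\mm_{2d_1}(\omega/\delta^2)$ then gives $\xi\le2c$ and $\delta^2m\xi^{2d_1-1}/\omega\le(2c)^{2d_1}$. For small $c$ the total variation distance is again at most $0.1$. No estimate can lie within $\delta$ of both values of $\tau^2$, so the two failure probabilities sum to at least $0.9$. \hfill$\blacksquare$

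\end{document}
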